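# The critical degree of polynomial approximate sufficient statistics for Bayesian logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

PASS-GLM summarizes a data set by its moments of degree at most $M$. We ask at what degree these approximate sufficient statistics become sufficient, in the sense that some function of them approaches the exact posterior in total variation. We answer this question for correctly specified logistic regression with $N$ i.i.d. observations in fixed dimension. Covariates lie in the unit ball, the parameter has norm at most $R$, and errors are taken in the worst case over parameters and uniformly nondegenerate covariate distributions.

Let $n_N$ be the least $n$ with $(8n/eR)^{4n}\ge N$, so that $n_N\sim\log N/(4\log\log N)$. The posterior can be recovered if and only if $M-n_N\to\infty$. Root-$N$ estimation is possible at degree $n_N+1$ and impossible at degree $n_N-1$. Recovery needs only a new polynomial in PASS-GLM, built from Padé approximants, whereas the Chebyshev polynomial needs degree of order $\log N$. For a single covariate we also find the exact local minimax variance at degrees $n_N+1,n_N+3,\dots$. At the first of these it equals the variance of the exponential-loss estimator that underlies AdaBoost.

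## 1 Introduction

When data arrive in a stream or cannot leave the sites that hold them, it is convenient to keep only a few sums. Huggins, Adams and Broderick [1] showed how to do approximate Bayesian inference for generalized linear models in this way. Their method, PASS-GLM, replaces the log-likelihood of an observation by a polynomial of degree $M$, so the data enter only through their moments. With $d$ covariates there are $\binom{d+M}{d}$ moments, and each extra degree is expensive.

The guarantees in [1] say how large $M$ should be for one particular use of the moments. They leave open how much the moments themselves contain. We determine, for logistic regression, the degree at which the posterior can be computed from them by any procedure at all.

**Inference from moments.** The Chebyshev approximation in [1] has error exponentially small in $M$, so it reaches the statistical scale $N^{-1/2}$ at degree of order $\log N$. Low-order moments have since been used for private [2] and federated [3] logistic regression. Hayashi and Tan [4] find the memory needed for approximate sufficiency in parametric families, but they allow general encoders of the whole sample.

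The closest work we know is that of Jayakumar et al. [5]. They learn Ising models from low-order moments by replacing the exponential in an estimating equation with a polynomial. The exponential loss is also consistent for logistic regression [6]. In our setting, approximating it uniformly to accuracy $N^{-1/2}$ takes degree $(\frac12+o(1))\log N/\log\log N$, and gives a point estimate that is generally inefficient. We know of no earlier result that locates the necessary degree for logistic regression.

**Our contributions.** We assume a correct model, bounded covariates with unknown distribution, a bounded parameter and fixed dimension. We give a necessary and sufficient condition on $M$ for recovering the full posterior uniformly over this class. The critical degree is asymptotically half the one just mentioned. It is attained by changing only the coefficients in PASS-GLM, and we prove that the original coefficients cannot attain it. We also locate the onset of root-$N$ estimation to within one degree. For $d=1$ we compute how the information then grows in steps of two degrees.

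Our polynomial uses a device of Newman [7], which Braess [8] applied to obtain sharp rational approximations of the exponential. Our lower bounds use moment matching, a standard tool in functional estimation [9]. The main new step is to match moments to the sharp order while remaining inside the logistic model.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the results, which are proved in the appendices.

## 2 Background

**Logistic regression.** Let $\sigma(s)=1/(1+e^{-s})$ and $\phi=\log\sigma$. We observe $N$ independent pairs with $x_i\sim\nu$, $y_i\in\{\pm1\}$ and $\Pr(y_i=1\mid x_i)=\sigma(\theta\cdot x_i)$. Writing $z_i=y_ix_i$, the log-likelihood is $\mathcal L(\theta)=\sum_i\phi(\theta\cdot z_i)$.

The law of $z_i$ is unchanged if $\nu$ is symmetrized under $x\mapsto-x$. By a *design* we therefore mean a symmetric probability measure on the unit ball of $\mathbb R^d$. Throughout, we fix $d\ge1$, $R>0$ and $0<\lambda<1/d$, and put

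$$\Theta=\{\theta:\|\theta\|\le R\},\qquad \mathcal M=\Big\{(\theta,\nu):\theta\in\Theta,\ \nu\text{ a design},\ \int xx^\top d\nu\succeq\lambda I\Big\}.$$

The prior $\pi_0$ has a continuous positive density on $\Theta$, and $\pi_{\mathcal D}\propto\pi_0e^{\mathcal L}$ is the exact posterior. Positive constants $c,C$ may change from line to line and never depend on $N$ or $M$.

**Approximate sufficient statistics.** The statistics of [1] are

$$S_M=\Big(\sum_{i=1}^Nz_i^{\mathbf k}\Big)_{\mathbf k\in\mathbb N^d,\ |\mathbf k|\le M}.$$

A *decoder* is a measurable map from $S_M$ to a distribution $\tilde\pi$ on $\Theta$. A sequence of decoders *recovers the posterior* if

$$\sup_{(\theta,\nu)\in\mathcal M}\mathbb E_{\theta,\nu}\,d_{\rm TV}(\tilde\pi,\pi_{\mathcal D})\to0\qquad(N\to\infty).$$

Every polynomial $\tilde\phi$ of degree at most $M$ gives a decoder

$$\tilde\pi(d\theta)\propto\pi_0(d\theta)\exp\sum_i\tilde\phi(\theta\cdot z_i).\tag{1}$$

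PASS-GLM takes $\tilde\phi$ to be the truncated Chebyshev series of $\phi$ on $[-R,R]$. Its geometric rate of convergence is governed by

$$\rho=\pi/R+\sqrt{1+\pi^2/R^2}.$$

**A symmetry of the model.** The law of $z$ is

$$P_{\theta,\nu}(dz)=\frac{e^{\theta\cdot z/2}}{\cosh(\theta\cdot z/2)}\,\nu(dz).\tag{2}$$

Hence a law $P$ on the unit ball is logistic with parameter $\theta$ exactly when the measure $e^{-\theta\cdot z/2}P$ is even. Its design is then the symmetrization of $P$. (Physicists call this relation a detailed fluctuation theorem.) In particular,

$$\mathbb E_{\theta,\nu}\big[q(z)e^{-\theta\cdot z/2}\big]=0\quad\text{for every bounded odd }q.\tag{3}$$

The score is the case $q(z)=z/(2\cosh(\theta\cdot z/2))$.

## 3 Padé-PASS

For (1) to recover the posterior, its gradient must have bias $o(N^{-1/2})$ per observation. In other respects it need only match the score to accuracy $o(1)$. We meet these two requirements with separate factors.

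**Choosing the polynomial.** The diagonal Padé approximant of $e^s$ is $p_n(s)/p_n(-s)$, where

$$p_n(s)=\sum_{l=0}^n\frac{(2n-l)!\,n!}{(2n)!\,l!\,(n-l)!}\,s^l.$$

Following [7, 8], let $\zeta_\pm$ be the roots of $\zeta^2-s\zeta+R^2/4$, and set

$$A_n(s)=p_n(\zeta_+)\,p_n(\zeta_-),\qquad \varepsilon_n=\frac{(n!)^2}{(2n)!\,(2n+1)!}\Big(\frac R2\Big)^{2n+1}.$$

We use $A_n(-s)$ in place of $e^{-s/2}$ in (3). The resulting bias depends only on how well the *ratio* $A_n(s)/A_n(-s)$ approximates $e^s$.

**Choosing the degree.** Stirling's formula gives

$$\varepsilon_n\sim\frac R{8n}\Big(\frac{eR}{8n}\Big)^{2n},\qquad \frac{\varepsilon_{n-1}}{\varepsilon_n}\asymp n^2.\tag{4}$$

Define the *critical degree* $n_N=\min\{n\ge1:(8n/(eR))^{4n}\ge N\}$. Then $n_N\sim\log N/(4\log\log N)$, and (4) implies

$$\sqrt N\,\varepsilon_{n_N}\le C/n_N,\qquad \sqrt N\,\varepsilon_{n_N-2}\ge c\,n_N\tag{5}$$

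for large $N$.

> **Algorithm 1 (Padé-PASS).** Input: data, a radius $R$ and a degree $M>n_N$.
> 1. Accumulate $S_M$, and set $n=n_N$.
> 2. Let $W$ be the Chebyshev series of $1/(A_n(s)+A_n(-s))$ on $[-R,R]$, truncated at degree $M-n-1$.
> 3. Set $\tilde\phi(s)=\int_0^sW(t)A_n(-t)\,dt$.
> 4. Return the distribution (1).

The first step is the same as in PASS-GLM, so streaming and distributed computation work as before.

**Lemma 1.**

(i) *$A_n$ is a real polynomial of degree at most $n$, and $A_n(s)\to e^{s/2}$ locally uniformly on $\mathbb C$.*

(ii) *For every $\theta\in\Theta$, design $\nu$ and odd function $q$ on the unit ball,*

$$\big|\mathbb E_{\theta,\nu}[q(z)A_n(-\theta\cdot z)]\big|\le e^R\varepsilon_n\sup|q|.$$

(iii) *Suppose $n\to\infty$ and $M-n\to\infty$. On $[-R,R]$, $W$ is even and uniformly bounded, and $\|\tilde\phi''-\phi''\|_\infty\to0$. For each fixed $\varrho\in(1,\rho)$, we also have $\|\tilde\phi'-\phi'\|_\infty=O(\varepsilon_n+\varrho^{-(M-n)})$.*

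## 4 Theoretical Results

We begin with point estimates, turn to the posterior, and then examine the degrees just above $n_N$.

### 4.1 Point estimation

**Theorem 2.** *There are $c,C,M_0$, depending only on $d,R,\lambda$, such that (a) and (b) hold for all $M\ge M_0$.*

(a) *Let $\hat\theta$ minimize $\|\sum_iz_iA_{M-1}(-\vartheta\cdot z_i)\|$ over $\vartheta\in\Theta$. Then, for every $N$,*

$$\sup_{\mathcal M}\mathbb E\|\hat\theta-\theta\|^2\le C\,(N^{-1}+\varepsilon_{M-1}^2).$$

(b) *Among pairs of models in $\mathcal M$ under which $z$ has the same moments up to degree $M$, the supremum of the distance between the two parameters lies in $[c\,\varepsilon_{M-1},\,C\varepsilon_{M-1}]$.*

(c) *At $M=n_N+1$, the risk in (a) is $O(1/N)$. At $M=n_N-1$, for every $K>0$,*

$$\inf_{\hat\theta=\hat\theta(S_M)}\ \sup_{\mathcal M}\ \Pr\big(\sqrt N\|\hat\theta-\theta\|>K\big)\to1.$$

Thus the moments identify the parameter to an accuracy that improves faster than exponentially in $M$, and the Padé equation attains this accuracy up to a constant.

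### 4.2 Posterior approximation

Our main result is the following.

**Theorem 3.** *Let $M=M_N$ be any sequence of degrees. Some sequence of decoders of $S_M$ recovers the posterior if and only if*

$$M_N-n_N\to\infty.$$

*When this condition holds, Algorithm 1 recovers the posterior.*

The difference may diverge arbitrarily slowly, and $n_N$ does not depend on $d$, $\lambda$ or the prior. The next result shows that a sharper analysis of the original polynomial could not give this conclusion.

**Proposition 4.** *Suppose (1) recovers the posterior using nonrandom polynomials of degree at most $M_N$ whose odd part is $s/2$. Then $\sqrt N\rho^{-M_N}\to0$. In particular, $M_N\ge\log N/(2\log\rho)$ for large $N$.*

Since $\phi(s)=s/2-\log(2\cosh(s/2))$, this covers truncated expansions of $\phi$ for every symmetric base measure, including the Chebyshev, Legendre and Hermite expansions. All of them give weight zero to the odd moments of degree three and higher. Padé-PASS uses those moments.

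**Remark 5 (Misspecification).** The gain depends on the model being correct, but a guarantee survives without it. Suppose the $z_i$ are i.i.d. from any fixed law on the unit ball, that $\mathbb Ezz^\top\succ0$, and that $\mathbb E\phi(\theta\cdot z)$ has a stationary point in $\Theta$. If $M\ge(1+\delta)\log N/(2\log\rho)$ for a fixed $\delta>0$, Algorithm 1 still satisfies $\mathbb E\,d_{\rm TV}(\tilde\pi,\pi_{\mathcal D})\to0$.

### 4.3 The critical window

Let $q_*(x)=x/(2\cosh(Rx/2))$. For a finite symmetric measure $\nu$ on $[-1,1]$, let $\Pi_j$ be the orthogonal projection in $L^2(\nu)$ onto odd polynomials of degree at most $j$, with $\Pi_{-1}=0$. Define

$$I(\nu)=\|q_*\|_{L^2(\nu)}^2,\qquad I_j(\nu)=\|\Pi_jq_*\|_{L^2(\nu)}^2.$$

When $\nu$ is a design, $I(\nu)$ is the Fisher information at $\theta=R$.

**Theorem 6.** *Let $d=1$. Fix a design $\nu_0$ that is not concentrated at $0$ and an odd integer $j\ge1$, and take $M=n_N+j$. Put*

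$$V_N(\delta)=\inf_{\hat\theta=\hat\theta(S_M)}\ \sup_{\substack{R-\delta\le\theta\le R\\ d_{\rm TV}(\nu,\nu_0)\le\delta}}N\,\mathbb E_{\theta,\nu}(\hat\theta-\theta)^2,$$

*where $\nu$ ranges over designs. Then*

$$\lim_{\delta\downarrow0}\liminf_{N\to\infty}V_N(\delta)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}V_N(\delta)=\frac1{I_j(\nu_0)}.$$

In this local minimax sense, the moments of degree $n_N+j$ are worth exactly the equations (3) with $\deg q\le j$. For $j=1$, the variance $1/I_1=\mathbb E x^2/(\mathbb E\,xq_*(x))^2$ is the asymptotic variance of the minimizer of the exponential loss $\sum_ie^{-\theta z_i/2}$.

For example, take $R=4$, as in the experiments of [1], and a uniform design. The efficiencies $I_j/I$ are then about $0.886$ for $j=1$ and $0.993$ for $j=3$.

## 5 Discussion

Under a correct logistic model, the statistics of PASS-GLM determine the posterior at a much lower degree than its Chebyshev approximation requires. We have identified that degree and a polynomial that attains it.

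The thresholds are asymptotic with $d$ and $R$ fixed, and we have not tested the algorithm empirically. The lower bounds concern the statistics $S_M$ with an unknown design. They do not address other summaries or a known design. Natural next steps are a multivariate version of Theorem 6 and the corresponding thresholds for other links.

## A Padé Approximation Results and Upper Bounds

**Proof of Lemma 1.** (i) The product $p_n(\zeta_+)p_n(\zeta_-)$ is a real linear combination of the terms $(\zeta_+\zeta_-)^k(\zeta_+^l+\zeta_-^l)$ with $l\le n$. Each is a polynomial of degree $l$ in $s$. The coefficient of $s^l$ in $p_n$ lies in $[0,2^{-l}/l!]$ and tends to $2^{-l}/l!$. So $|p_n(\zeta)|\le e^{|\zeta|/2}$ and $p_n(\zeta)\to e^{\zeta/2}$ locally uniformly. Now use $\zeta_++\zeta_-=s$.

(ii) The classical Padé remainder formula [10] is

$$e^\zeta p_n(-\zeta)-p_n(\zeta)=\frac{(-1)^n\zeta^{2n+1}}{(2n)!}\int_0^1t^n(1-t)^ne^{t\zeta}\,dt.$$

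For $s\in[-R,R]$, both roots have modulus $R/2$. At either root, the numbers $e^{\zeta/2}p_n(-\zeta)$ and $e^{-\zeta/2}p_n(\zeta)$ therefore have modulus at most $e^{R/2}$ and differ by at most $e^{R/4}\varepsilon_n$. Multiplying over the two roots gives

$$|e^{s/2}A_n(-s)-e^{-s/2}A_n(s)|\le2e^R\varepsilon_n.\tag{6}$$

By (2) and the symmetry of $\nu$, the expectation in (ii) equals

$$\int q(z)\,\frac{e^{s/2}A_n(-s)-e^{-s/2}A_n(s)}{2\cosh(s/2)}\,\nu(dz),\qquad s=\theta\cdot z.$$

The claim follows from (6).

(iii) The function $2\cosh(s/2)$ has no zeros on or inside the Bernstein ellipse of $[-R,R]$ with parameter $\varrho<\rho$. By (i), the even functions $1/(A_n(s)+A_n(-s))$ are analytic and uniformly bounded there for large $n$. Their Chebyshev coefficients of degree $l$ are thus $O(\varrho^{-l})$, uniformly in $n$.

It follows that $W$ has truncation error $O(\varrho^{-(M-n)})$ and that $W\to1/(2\cosh(s/2))$ in $C^1[-R,R]$. Hence $\tilde\phi'\to\sigma(-s)=\phi'$ in $C^1[-R,R]$. Finally, (6) shows that $A_n(-s)/(A_n(s)+A_n(-s))=\sigma(-s)+O(\varepsilon_n)$. ∎

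To compare posteriors, take any sequence $(\theta_N,\nu_N)\in\mathcal M$ and use the coordinate $v=\sqrt N(\theta-\theta_N)$ on $\Theta_N=\sqrt N(\Theta-\theta_N)$. Call a sequence of random $C^2$ functions $F_N$ *regular* if $F_N(0)=0$, $\nabla F_N(0)=O_P(1)$, and $cI\preceq-\nabla^2F_N\preceq CI$ on $\Theta_N$ with probability tending to one.

**Lemma A.1.** *Suppose $F_N$ and $G_N$ are regular, and $F_N-G_N\to0$ in probability, uniformly on bounded sets. Then the distributions on $\Theta_N$ with densities proportional to $\pi_0(\theta_N+v/\sqrt N)e^{F_N(v)}$ and $\pi_0(\theta_N+v/\sqrt N)e^{G_N(v)}$ are at total variation distance $o_P(1)$.*

**Proof.** With probability tending to one, both unnormalized densities are at most $C\exp(O_P(1)\|v\|-c\|v\|^2/2)$. Their $L^1$ distance is therefore $o_P(1)$. The intersection of $\Theta_N$ with the unit ball has volume at least $c$, and $F_N,G_N$ are uniformly $O_P(1)$ on it. So the normalizing constants are bounded away from zero in probability. ∎

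The function $F_N(v)=\mathcal L(\theta_N+v/\sqrt N)-\mathcal L(\theta_N)$ is regular, because the score is bounded and centered and $\sigma'(R)\le-\phi''\le1/4$ on $[-R,R]$. Let $J_N$ be the Fisher information matrix of one observation. Comparing $F_N$ with $\nabla F_N(0)\cdot v-v^\top J_Nv/2$ gives the usual Bernstein–von Mises statement. If $\sqrt N(R-\|\theta_N\|)\to\infty$, then in the coordinate $v$,

$$d_{\rm TV}\big(\pi_{\mathcal D},\ \mathcal N(J_N^{-1}\nabla F_N(0),J_N^{-1})\big)=o_P(1).\tag{7}$$

**Proof of sufficiency in Theorem 3, and of Remark 5.** Define $G_N$ as we defined $F_N$, with $\tilde\phi$ in place of $\phi$. By Lemma 1(iii), the two Hessians differ uniformly by $o(1)$. The gradients at zero differ by

$$N^{-1/2}\sum_iz_i\,(\tilde\phi'-\phi')(\theta_N\cdot z_i).$$

This vector has variance $o(1)$. The coordinates of $zW(\theta_N\cdot z)$ are odd and bounded, so by Lemma 1(ii) and (5) its mean is $O(\sqrt N\varepsilon_{n_N})=o(1)$. Thus $G_N$ is regular and Lemma A.1 applies. The sequence of models was arbitrary and total variation is bounded, so the expected distance tends to zero uniformly over $\mathcal M$.

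For Remark 5, center at the stationary point and bound the mean by $\sqrt N\|\tilde\phi'-\phi'\|_\infty$. This tends to zero by Lemma 1(iii) with $\varrho$ close to $\rho$, because $n_N=o(\log N)$. ∎

**Proof of the upper bounds in Theorem 2.** Let $n=M-1$ be large, so that $A_n'\ge c$ and $|A_n|\le C$ on $[-R,R]$. For a law $P$ on the unit ball, put $\Psi_P(\vartheta)=\mathbb E_P[zA_n(-\vartheta\cdot z)]$. This function depends only on the moments of $P$ up to degree $M$. If $\mathbb E_Pzz^\top\succeq\lambda I/2$, its Jacobian is at most $-cI$ on $\Theta$, so

$$\|\vartheta-\vartheta'\|\le C\,(\|\Psi_P(\vartheta)\|+\|\Psi_P(\vartheta')\|).\tag{8}$$

Together with Lemma 1(ii), this gives the upper bound in (b).

The empirical law $\hat P$ satisfies the hypothesis of (8) outside an event of probability $O(1/N)$. When it does, $\|\hat\theta-\theta\|\le2C\|\Psi_{\hat P}(\theta)\|$. Lemma 1(ii) gives $\mathbb E\|\Psi_{\hat P}(\theta)\|^2\le C(N^{-1}+\varepsilon_n^2)$, which proves (a). The first claim in (c) follows from (5). ∎

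**Proof of the upper bound in Theorem 6.** Choose an odd polynomial $q$ of degree at most $j$ that represents $\Pi_jq_*$ in $L^2(\nu_0)$, and write $I_j=I_j(\nu_0)>0$. Let $\hat\theta$ minimize $|\Psi|$ on $[R-\delta,R]$, where

$$\Psi(\vartheta)=\frac1N\sum_iq(z_i)A_{n_N}(-\vartheta z_i).$$

This is a function of $S_{n_N+j}$. From (2),

$$\mathbb E_{\theta,\nu}[q^2e^{-\theta z}]=\int q^2d\nu,\qquad \mathbb E_{R,\nu_0}\big[\tfrac12zq\,e^{-Rz/2}\big]=\int qq_*\,d\nu_0=I_j.\tag{9}$$

By Lemma 1, (5) and (9), uniformly over the neighborhood, $N\,\mathbb E\Psi(\theta)^2\le I_j+C\delta+o(1)$. By Lemma 1(i), (9) and Hoeffding's inequality, $-\Psi'\ge I_j-C\delta$ on the whole interval, outside an event of exponentially small probability.

When this bound holds and $\delta$ is small, $\Psi$ is monotone, so $\Psi(\hat\theta)$ lies between $0$ and $\Psi(\theta)$. Hence $|\hat\theta-\theta|\le|\Psi(\theta)|/(I_j-C\delta)$. We conclude that $\limsup_NV_N(\delta)\le(I_j+C\delta)/(I_j-C\delta)^2$. ∎

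## B Moment Matching Results

Let $U$ be the arcsine law on $[-1,1]$, with density $u(z)=1/(\pi\sqrt{1-z^2})$, and let $T_l$ be the Chebyshev polynomials.

By (2), perturbing a law by $e^{az}$ times an even measure keeps the parameter equal to $2a$. The first lemma shows how large such a perturbation must be allowed to be in order to imitate the moments of an odd one.

**Lemma B.1.** *Fix an integer $k\ge0$ and a finite symmetric measure $\mu$ on $[-1,1]$ with infinite support. There is $C=C(k,R,\mu)$ for which the following holds whenever $M\ge C$ and $a\in[R/4,R/2]$. Let $r$ be odd, with $\|r\|_\infty\le1$ and $\int z^{2l+1}r\,d\mu=0$ for $0\le l<k$. Then there are an odd function $g$ and an even polynomial $\omega$ such that*

$$\int f(z)e^{az}g\,d\mu=\int f(z)e^{az}\omega\,dU\quad\text{for all polynomials }f\text{ of degree at most }M,\tag{10}$$

*and, on $[-1,1]$,*

$$\|g-r\|_\infty\le\frac CM,\qquad\|\omega\|_\infty\le C\,\frac{(R/2a)^{2M}}{\varepsilon_{M-2k-1}}.$$

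*If $k=0$, then $g=r$.*

**Proof.** *Step 1: reduction to Taylor coefficients.* Put $m=M-k$, and let $b$ be the probability density on $[-1,1]$ proportional to $(1-z^2)^{2m-1/2}$. For bounded odd $g$, write

$$\hat b(\xi)=\int e^{\xi z}b(z)\,dz,\qquad\hat g(\xi)=\int e^{\xi z}g\,d\mu.$$

The entire function $\hat b$ is even and tends to $1$ on compact sets as $M\to\infty$. Near $\xi=a$, use the coordinate $w=1-\xi^2/a^2$ and expand

$$\hat g(\xi)/\hat b(\xi)=\sum_{l\ge0}\tau_l(g)w^l.$$

Suppose that $\tau_l(g)=0$ for $m<l\le M$. With $D=d/dz$, define $\omega$ by

$$\omega u=\sum_{l=0}^m\tau_l(g)\,(1-a^{-2}D^2)^lb.\tag{11}$$

Then $\omega$ is an even polynomial. The derivatives of $b$ of order below $2m$ vanish at $\pm1$. Integration by parts therefore shows that the transform of $\omega u$ is $\hat b(\xi)\sum_{l\le m}\tau_l(g)w^l$. This agrees with $\hat g$ through the $M$th derivative at $\xi=a$, which is (10).

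*Step 2: choice of $g$.* Since $\hat g$ is odd, $\hat g/\hat b=\sqrt{1-w}\,\Phi_g(1-w)$, where

$$\Phi_g(x)=\frac1{\hat b(a\sqrt x)}\sum_{l\ge0}\frac{a^{2l+1}x^l}{(2l+1)!}\int z^{2l+1}g\,d\mu.$$

For large $M$, $\Phi_g$ is analytic and bounded by $C\|g\|_\infty$ on $|x|\le4$. Cauchy's formula on the disc $|w|\le2$, slit along $[1,2]$, gives

$$\tau_l(g)=-\frac1\pi\int_0^1t^{1/2}\Phi_g(-t)(1+t)^{-l-1}dt+O(2^{-l}\|g\|_\infty).\tag{12}$$

The difference operator $(\Delta\tau)_l=\tau_{l-1}-\tau_l$ inserts a factor $t$ in this integral. The condition in Step 1 is equivalent to $(\Delta^\alpha\tau(g))_M=0$ for $0\le\alpha<k$.

For $0\le\beta<k$, let $g_\beta$ be the orthonormal polynomial of degree $2\beta+1$ for $\mu$. It is odd. Orthogonality gives $\Phi_{g_\beta}(-t)=c_\beta t^\beta(1+O(t))$ with $|c_\beta|\asymp1$, and the hypothesis on $r$ gives $|\Phi_r(-t)|\le Ct^k$. Hence

$$(\Delta^\alpha\tau(g_\beta))_M=-\frac{c_\beta}\pi\big(\Gamma(\alpha+\beta+\tfrac32)+o(1)\big)M^{-\alpha-\beta-3/2},$$

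$$(\Delta^\alpha\tau(r))_M=O(M^{-\alpha-k-3/2}).$$

The matrix $(\Gamma(\alpha+\beta+\frac32))_{\alpha,\beta<k}$ is the Gram matrix of monomials for the weight $t^{1/2}e^{-t}$, so it is invertible. We can therefore meet all $k$ conditions with

$$g=r+\sum_{\beta<k}\gamma_\beta M^{\beta-k}g_\beta,\qquad\gamma_\beta=O(1).$$

In particular, $\|g-r\|_\infty\le C/M$, and $|\Phi_g(-t)|\le C(t+1/M)^k$ on $[0,1]$.

*Step 3: the remaining coefficients.* Let $l\le m$ and $L=M-l$. In (12), write $(1+t)^{-l-1}=(1+t)^{-M-1}(1+t)^L$. By Step 2, the terms of $(1+t)^L$ of degree below $k$ contribute $O((L+1)^k2^{-M})$. The other terms sum to at most $\binom Lkt^k(1+t)^L$. So

$$|\tau_l(g)|\le C(L+1)^k\Big(\int_0^1t^{k+1/2}(t+1/M)^k(1+t)^{-l-1}dt+2^{-l}\Big)\le\frac{C(L+1)^k}{(l+1)^{2k+3/2}}.$$

Since $M\le(l+1)(L+1)$, we obtain

$$|\tau_l(g)|\le C(M-l+1)^{3k+2}M^{-2k-3/2}.\tag{13}$$

*Step 4: the size of $\omega$.* Rodrigues' formula gives $D^{2m}b=4^m(2m)!\,T_{2m}u$. The constant can be checked by integrating against $z^{2m}$. For $l\ge1$,

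$$\int_{-1}^zT_lu=\frac{(T_{l+1}(z)-T_{l-1}(z))\,u(z)}{2l}.$$

By downward induction on $l\le2m$, the function $D^lb/u$ is a combination of Chebyshev polynomials of degree at least $l$, whose coefficients have absolute sum at most $4^ml!$. Consequently, for $l\le m$,

$$\frac{|(1-a^{-2}D^2)^lb|}u\le4^m\sum_{\alpha=0}^l\binom l\alpha a^{-2(l-\alpha)}(2l-2\alpha)!\le e^{a^2}4^ma^{-2l}(2l)!.$$

Here we used $\binom l\alpha(2l-2\alpha)!\le(2l)!/\alpha!$. Insert this bound and (13) in (11), and sum using $(2l)!\le(2m)!/(2m-2l)!$. This yields

$$\|\omega\|_\infty\le C\,4^ma^{-2m}(2m)!\,M^{-2k-3/2}\le C\,\frac{(R/2a)^{2M}}{\varepsilon_mM^{2k+2}},$$

where the last step uses Stirling's formula and (4). Finally, $\varepsilon_mM^{2k+2}\asymp\varepsilon_{m-k-1}=\varepsilon_{M-2k-1}$. ∎

A decoder sees the exact sample moments, so equal population moments are not enough for a lower bound. The next lemma closes this gap by the classical Fourier method for local limit theorems.

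**Lemma B.2.** *Let $M=o(\log N)$. Let $P_N,Q_N\ge cU$ be laws on $[-1,1]$ with equal moments up to degree $M$, and suppose $\sqrt M\,\|dP_N/dQ_N-1\|_\infty\to0$. Then the laws of $S_M$ under $P_N^{\otimes N}$ and $Q_N^{\otimes N}$ are at total variation distance $o(1)$.*

**Proof.** The statistic is equivalent to $\sum_i\psi(z_i)$, where $\psi=(T_1,\dots,T_M)$. The two means of $\psi$ agree. With $\kappa=\|dP_N/dQ_N-1\|_\infty$, the two variances of any linear function of $\psi$ have ratio in $[1-\kappa,1+\kappa]$. The corresponding Gaussians therefore have Kullback–Leibler divergence $O(M\kappa^2)=o(1)$. It remains to show that, under either law, the sum is close to its Gaussian in total variation.

*Step 1: oscillatory integrals.* For $\xi\in\mathbb R^M$, put $f(t)=\sum_l\xi_l\cos lt$ and

$$\varphi(\xi)=\int e^{\mathrm i\xi\cdot\psi}dU=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm if(t)}dt.$$

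We claim that

$$|\varphi(\xi)|\le1-cM^{-4}\min(1,\|\xi\|^2),\qquad|\varphi(\xi)|\le CM\|\xi\|^{-1/(2M+1)}.\tag{14}$$

Let $L=\|f'\|_\infty\ge\|\xi\|/\sqrt2$. Bernstein's inequality $\|f''\|_\infty\le ML$ gives an interval $J$ of length $1/M$ on which $L/2\le|f'|\le L$. Changing variables on $J$,

$$1-|\varphi|^2\ge\frac1{4\pi^2}\iint_{J^2}\big(1-\cos(f(t)-f(t'))\big)dt\,dt'\ge cM^{-2}\min(1,L/M)^2.$$

This proves the first bound.

For the second we may assume $L\ge1$. Factor $e^{\mathrm iMt}f'(t)$ as a polynomial of degree at most $2M$ in $e^{\mathrm it}$. Each factor satisfies $|e^{\mathrm it}-\zeta|\ge(1+|\zeta|)\,|\sin((t-\arg\zeta)/2)|$. Hence $|f'|\ge(\eta/\pi)^{2M}L$ outside at most $2M$ arcs of length $2\eta$.

The rest of the circle splits into $O(M)$ intervals on which $f'$ is monotone. Integrating by parts on each gives $|\varphi|\le CM(\eta+(\pi/\eta)^{2M}/L)$. Take $\eta=\pi L^{-1/(2M+1)}$.

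*Step 2: Fourier inversion.* The covariance $\Sigma$ of $\psi$ satisfies $cI\preceq\Sigma\preceq MI$. So $Y=\Sigma^{-1/2}(\psi-\mathbb E\psi)$ has norm at most $C\sqrt M$. Represent the sampling law as a mixture with component $cU$. Discard the event, of probability at most $e^{-c'N}$, that fewer than $cN/2$ observations come from that component. Let $\chi$ be the Fourier transform of the remaining subprobability law of $N^{-1/2}\sum_iY_i$.

For $\|v\|\le N^{1/10}$, a Taylor expansion gives

$$\chi(v)=e^{-\|v\|^2/2}\big(1+O(\sqrt MN^{-1/5})\big)+O(e^{-c'N}).$$

For larger $v$, use $|\chi(v)|\le|\varphi(\xi)|^{cN/2}$ with $\xi=(N\Sigma)^{-1/2}v$. Here $\|\xi\|\ge N^{-2/5}M^{-1/2}$, and the Jacobian of this change of variables is at most $(NM)^{M/2}$. Apply the first bound in (14) when $\|\xi\|\le(CM)^{4M+2}$. Beyond that radius, the second bound gives $|\varphi(\xi)|\le\|\xi\|^{-1/(4M+2)}$. Together these show that

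$$\int_{\|v\|>N^{1/10}}|\chi(v)|\,dv\le\exp\big(O(\log^3N)-cN^{1/5}M^{-5}\big).$$

By inversion, the subprobability law has a density within $N^{-1/6}$ of the standard Gaussian density, uniformly, for large $N$. For fixed $K>1$, the ball of radius $\sqrt{KM}$ has Gaussian mass at least $1-1/K$ and volume at most $(2\pi eK)^{M/2}=N^{o(1)}$. The total variation distance is thus at most $1/K+o(1)$. Let $K\to\infty$. ∎

## C Lower Bounds

We now place $U$ on the first coordinate axis of $\mathbb R^d$. In scalar expressions, $z$ denotes the first coordinate.

**Proposition C.1.** *Let $\nu$ be a design supported on the union of the first axis and its orthogonal complement, with $\nu\ge\delta U$ for some $\delta>0$. Let $\mu$ be its restriction to that axis. Fix an odd $j\ge-1$, and put*

$$M=n_N+j,\qquad\theta_{N,h}=R-N^{-1/4}+h/\sqrt N.$$

*For each $h\in\mathbb R$ there are designs $\nu_{N,h}$, with the same support restriction and converging to $\nu$ in total variation, such that the models $(\theta_{N,h}e_1,\nu_{N,h})$ have the following properties.*

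(a) *If $j=-1$, the laws of $S_M$ for any two values of $h$ are at total variation distance $o(1)$.*

(b) *If $j\ge1$, then for all estimators $\hat\theta_1(S_M)$ and all $K>0$,*

$$\sup_{H\text{ finite}}\liminf_N\max_{h\in H}\mathbb E_h\big[N(\hat\theta_1-\theta_{N,h})^2\wedge K\big]\ge\mathbb E\Big[\frac{Z^2}{I_j(\mu)}\wedge K\Big],\tag{15}$$

*where $Z$ is standard normal. This also holds along any subsequence.*

**Proof.** Write $j=2k-1$, $q=\Pi_jq_*$ and $r=q_*-q$, projecting in $L^2(\mu)$. For fixed $h$, put $a=\theta_{N,h}/2$ and apply Lemma B.1, rescaling $r$ by a constant if necessary. We have $M-2k-1=n_N-2$ and $(R/2a)^{2M}\to1$. So (5) gives

$$\|g-r\|_\infty\to0,\qquad N^{-1/2}\|\omega\|_\infty=O(1/M).\tag{16}$$

Define

$$Q_{N,h}\propto P_{\theta_{N,h}e_1,\nu}-\frac h{\sqrt N}\,e^{az}\big(g\mu-r\tanh(Rz/2)\,\mu\big),$$

$$P_{N,h}\propto P_{\theta_{N,h}e_1,\nu}-\frac h{\sqrt N}\,e^{az}\big(\omega U-r\tanh(Rz/2)\,\mu\big).$$

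By (16) and $\nu\ge\delta U$, both right sides dominate $c\nu$ for large $N$. By (10), they have the same mass and the same moments up to degree $M$.

*The laws $P_{N,h}$ are logistic.* The measure $e^{-az}P_{N,h}$ is even. Hence $P_{N,h}=P_{\theta_{N,h}e_1,\nu_{N,h}}$, where $\nu_{N,h}$ is its symmetrization. By (16), $\nu_{N,h}\to\nu$.

*The statistic cannot distinguish $P_{N,h}$ from $Q_{N,h}$.* These laws agree off the first axis. Their conditional laws on the axis dominate $cU$, have equal moments up to degree $M$, and have density ratio $1+O(1/M)$. Condition on which observations lie on the axis and on the values of the others. With probability tending to one, at least $cN$ observations lie on the axis. Lemma B.2 then shows that the two laws of $S_M$ are at distance $o(1)$.

*The family $Q_{N,h}$ has information $I_j(\mu)$.* The logistic score at $R$ is $q_*e^{-Rz/2}$, and $(1-\tanh x)\cosh x=e^{-x}$. Using (2) and (16), we get

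$$\frac{dQ_{N,h}}{dQ_{N,0}}=1+\frac h{\sqrt N}\big(q(z)e^{-Rz/2}+o(1)\big),\tag{17}$$

uniformly in $z$. Normalization does not affect this expansion, because (3) shows that the normalizing constant is $1+o(N^{-1/2})$.

If $j=-1$, then $q=0$. The squared Hellinger distance between $Q_{N,h}$ and $Q_{N,0}$ is then $o(1/N)$, which proves (a).

If $j\ge1$, then (9) and (17) show that, under $Q_{N,0}^{\otimes N}$, the log-likelihood ratio of the product laws is

$$h\Lambda_N-\tfrac12h^2I_j(\mu)+o_P(1),\qquad\Lambda_N\Rightarrow\mathcal N(0,I_j(\mu)).$$

The Hájek–Le Cam minimax theorem [11, Theorem 3.11.5] states that such an expansion implies (15) for all estimators, with expectations taken under $Q_{N,h}^{\otimes N}$. The loss is bounded and $H$ is finite, so for functions of $S_M$ the bound transfers to $P_{N,h}^{\otimes N}$. ∎

For the remaining proofs, fix

$$\nu_*=(1-\delta)\,{\rm Unif}\{\pm e_1,\dots,\pm e_d\}+\delta U,$$

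where $\delta>0$ satisfies $(1-\delta)/d>\lambda$. Let $\mu_*$ be its restriction to the first axis. For each fixed $h$, the models that Proposition C.1 builds from $\nu_*$ belong to $\mathcal M$ for large $N$.

**Proof of the lower bounds in Theorem 2.** For (b), put $a=R/2$, take a small $t>0$, and let $P=P_{(R-2t)e_1,\nu_*}$. The odd part of $e^{-az}P$ is $r\mu_*$, where

$$r(z)=-\frac{\sinh tz}{\cosh((a-t)z)}.$$

Lemma B.1 with $k=0$, after rescaling, gives $\omega$ satisfying (10) with $g=r$ and $\|\omega\|_\infty\le Ct/\varepsilon_{M-1}$. For $t=c\,\varepsilon_{M-1}$ with $c$ small, the measure $P'=P+e^{az}(\omega U-r\mu_*)$ is nonnegative. It has the same moments as $P$ up to degree $M$, including its mass and second moment matrix. Since $e^{-az}P'$ is even, $P'$ comes from a model in $\mathcal M$ with parameter $Re_1$.

For (c), apply Proposition C.1(a) to $L$ values of $h$ spaced more than $2K$ apart. The events $\{\sqrt N|\hat\theta_1-\theta_{N,h}|\le K\}$ are disjoint, and the $L$ laws of $S_M$ are within $o(1)$ of one another. So one of these events has probability at most $1/L+o(1)$ under its own model. Let $L\to\infty$. ∎

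**Proof of necessity in Theorem 3.** If $M_N-n_N\not\to\infty$, then $M_N\le n_N+j$ along a subsequence, for some odd $j\ge1$. Along it, $S_{M_N}$ is a function of $S_{n_N+j}$. Suppose a sequence of decoders recovers the posterior, and let $\hat\theta_1$ be the lower median of the first marginal of $\tilde\pi$.

Consider the models that Proposition C.1 builds from $\nu_*$. They satisfy $\sqrt N(R-\theta_{N,h})\to\infty$, and their information matrices are diagonal with first entry tending to $I(\mu_*)$. By (7) and the central limit theorem,

$$\sqrt N(\hat\theta_1-\theta_{N,h})\Rightarrow\mathcal N(0,1/I(\mu_*))$$

for every $h$. However, $q_*$ is not a polynomial on $[-1,1]$ and $\mu_*\ge\delta U$, so $I_j(\mu_*)<I(\mu_*)$. This contradicts (15). ∎

**Proof of the lower bound in Theorem 6.** Fix the neighborhood size $\delta$. Apply Proposition C.1 to $\nu_\eta=(1-\eta)\nu_0+\eta U$ with $0<\eta<\min(\delta,1)$. For each $h$, the resulting models eventually lie in the neighborhood. Letting $K\to\infty$ in (15) gives $\liminf_NV_N(\delta)\ge1/I_j(\nu_\eta)$.

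It remains to check that $I_j(\nu_\eta)\to I_j(\nu_0)$ as $\eta\downarrow0$. The difference $I-I_j$ is the minimum of $\int(q_*-q)^2$ over odd polynomials of degree at most $j$. Its value at $\nu_\eta$ is at least $1-\eta$ times its value at $\nu_0$. Using a fixed minimizer for $\nu_0$ shows that it is also at most that value plus $O(\eta)$. Since $I$ is linear in the measure, the claim follows. ∎

**Proof of Proposition 4.** Suppose $\sqrt N\rho^{-M}\ge c$ along a subsequence, so that $M=O(\log N)$. The error $E=\tilde\phi-\phi$ is an even function.

Put $\alpha_k=(2k+1)\pi/R$ and $\rho_k=\alpha_k+\sqrt{1+\alpha_k^2}$, so that $\rho_0=\rho$. With $s=R\cos t$,

$$\cosh(s/2)=\prod_{k\ge0}\big(1+\alpha_k^{-2}\cos^2t\big),$$

and the $k$th factor is a constant multiple of $|1+\rho_k^{-2}e^{2\mathrm it}|^2$. For $l\ge1$, the Chebyshev coefficient of $\phi$ of degree $2l$ therefore has modulus

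$$\frac2l\sum_k\rho_k^{-2l}\asymp\frac{\rho^{-2l}}l.$$

Above degree $M$, the coefficients of $E$ are those of $-\phi$. Differentiating in $t$ and reading off the first nonzero one gives $L:=\|E'\|_\infty\ge c\rho^{-M}$, where the norm is taken on $[-R,R]$.

By Markov's polynomial inequality, the part of the series above degree $M$ has first and second derivatives bounded by $CM\rho^{-M}$ and $CM^3\rho^{-M}$. Applying the same inequality to the derivative of the remaining polynomial gives $\|E''\|_\infty\le CM^3L$. Thus $|E'|\ge L/2$ on a subinterval $J$ of $[-R,R]$ of length $cM^{-3}\gg N^{-1/2}$.

Take the design uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let the true parameter be the midpoint of $J$ times $e_1$. If $N_l$ observations lie on the $l$th axis, then

$$\log\frac{d\tilde\pi}{d\pi_{\mathcal D}}(\theta)=\sum_lN_lE(\theta_l)+\text{const}.$$

With probability tending to one, $N_1\ge N/(2d)$. In that case, for $\theta_1\in J$, this function is monotone in the local coordinate $v_1$, with slope at least $c$ in absolute value. By (7), the exact posterior gives mass at most $C\eta+o_P(1)$ to the set where the function lies in $[-\eta,\eta]$. For a small fixed $\eta$, it follows that $d_{\rm TV}(\tilde\pi,\pi_{\mathcal D})\ge c\eta$ with probability tending to one. So the posterior is not recovered. ∎
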